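# Corrected propensity score regression for treatment heterogeneity with general score models and weak overlap

Claude

*Autonomous unpublished manuscript*

*Abstract:* Propensity score regression (PSR) estimates a treatment effect conditional on $l$ covariates of interest. Wu, Han, Tong and Li proved that it is asymptotically normal when the propensity score follows an index model with a known link and a root-$N$ consistent estimator. We add a correction step that accommodates any known, correctly specified score model with Hellinger entropy at most $k\epsilon^{-\rho}$, where $\rho<2$ and $k$ may grow with $N$. The inverse scores need only a conditional moment of order $q$, and the outcome regressions need not be smooth or estimable. Let $\gamma=2q/\{(2+\rho)(q+1)\}$. For bounded outcomes with nondegenerate noise and an undersmoothing bandwidth $h$, the studentized estimator is asymptotically normal if $(Nh^l)^{1/2}\{k/(Nh^l)\}^{\gamma}\to0$. If the first PSR regression is also consistent, then under regularity conditions the estimator can be tuned to have no larger asymptotic variance than the PSR. For bounded outcomes, an effect of smoothness $s$, $k=o(N)$ and every $q>0$, it attains the pointwise rate $N^{-s/(2s+l)}+(k/N)^{\gamma s/(s+\gamma l)}$. We prove that this rate is minimax optimal in the worst case over such models. The results are statistical, and the procedure is not computationally efficient in general.

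*Key words and phrases:* Heterogeneous treatment effect, minimax rate, multiaccuracy, propensity score, weak overlap.

## 1. Introduction

Treatment recommendations are usually phrased in terms of a few characteristics, such as age, whereas removing confounding may require many more. The relevant estimand is then the average effect $\tau(z)$ given a short subvector $Z=X^l$ of the covariates $X$. One would like to estimate it without modeling how the outcome depends on all of $X$.

Wu, Han, Tong and Li (2021), henceforth WHTL, proposed propensity score regression (PSR) for this purpose, with extreme scores as a main motivation. The PSR fits the treatment contrast as a function of $Z$ and the estimated score, and then smooths the fit over $Z$. Their main result, Theorem 2, gives asymptotic normality with an explicit variance. It assumes that the score is a known smooth function of $X^\top\alpha$, that $\alpha$ is estimated at the root-$N$ rate, and that both regressions have negligible smoothing bias. This leaves open how complex the score model can be, and how extreme the scores can be, before such a theorem must fail.

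We answer the two questions together. Suppose that the score model has Hellinger entropy at most $k\epsilon^{-\rho}$, with $0\le\rho<2$, and that the inverse scores have a conditional moment of order $q\in(0,\infty]$. Suppose also that, near the point of interest, $\tau$ has smoothness $s$ and the density of $Z$ is bounded above and below. Put

$$
\gamma=\frac{2}{2+\rho}\cdot\frac{q}{q+1},\tag{1.1}
$$

where the second factor is one if $q=\infty$. We construct a corrected PSR with the following properties for bounded outcomes.

1. With an undersmoothing bandwidth $h$ and a noise variance bounded below, the studentized estimator is asymptotically normal if $k=o\{(Nh^l)^{1-1/(2\gamma)}\}$. The model need not be convex or have identifiable parameters. The outcome regression may be estimated inconsistently.
2. If, in addition, the first PSR regression is consistent, then under continuity conditions a suitable kernel and sample split give an asymptotic variance no larger than that of WHTL.
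3. For $k=o(N)$ and a suitable bandwidth, the error is of order $N^{-s/(2s+l)}+(k/N)^{\gamma s/(s+\gamma l)}$. For some model of the given size, no estimator does better.

The first two results extend to unbounded outcomes under a tail condition. For a fixed model, they show that normality is available when

$$
\rho<2\,\frac{q-1}{q+1}.
$$

When the reverse strict inequality holds, the ordinary regression rate is unattainable in general. Thus weak overlap lowers the familiar entropy threshold $\rho=2$ by an exact factor.

The idea of choosing an outcome adjustment to cancel the error of an estimated score is not ours. For average effects it appears in Wang and Shah (2024) and, with general function classes, in Gu (2026). To our knowledge, the sharp dependence on overlap is new, as is a normal limit for $\tau(z)$ over general models with an inconsistent outcome regression.

In §2 we set up the problem and discuss related work. In §3 we define the estimator and state the theorems. We apply them to specific score models in §4 and describe their limitations in §5. All proofs are in the Supplementary Material at the end of the paper.

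## 2. Motivations

### 2.1 Notation and assumptions

We observe $N$ independent copies of $(X,D,Y)$, where $X\in\mathbb R^p$, $D\in\{0,1\}$ and $Y=Y(D)$. The potential outcomes are integrable, $D$ is independent of $(Y(0),Y(1))$ given $X$, and $e(X)=\mathbb P(D=1\mid X)$ lies in $(0,1)$. The target is

$$
\tau(z)=\mathbb E\{Y(1)-Y(0)\mid Z=z\}
$$

at a point $z_0\in\mathbb R^l$. Write

$$
a=\frac{D}{e}-\frac{1-D}{1-e},\qquad w=\frac1{\min(e,1-e)},
$$

and, for $u,v\in[0,1]$, let $\mathsf h^2(u,v)=(\sqrt u-\sqrt v)^2+(\sqrt{1-u}-\sqrt{1-v})^2$.

The assumptions are imposed only for $Z$ in a fixed neighborhood of $z_0$. After rescaling, we take it to be $\mathcal Z=z_0+[-1/2,1/2]^l$. Without loss of generality, $C_0\ge2^{2+1/q}$ below.

*Assumption 1.* $Z$ has a density $p_Z$ with $1/C_0\le p_Z\le C_0$. There is a polynomial $\tau^*$ in $z-z_0$, of degree at most $r$ and with coefficients bounded by $C_0$, such that $|\tau(z)-\tau^*(z)|\le C_0\|z-z_0\|_\infty^s$. Here $s>0$.

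*Assumption 2.* For some $q\in(0,\infty]$, $\mathbb E(w^q\mid Z)\le C_0^q$. For $q=\infty$ this means $w\le C_0$, which is strict overlap.

*Assumption 3.* Let $k\ge1$, $0\le\rho<2$ and $I=\lceil\log_2N\rceil$. There are known finite sets $\mathcal F_0,\dots,\mathcal F_I$ of measurable functions from $\mathbb R^p$ to $[0,1]$ such that, for each $i$,

$$
\log|\mathcal F_i|\le k2^{i\rho},\qquad \mathbb E\{\mathsf h^2(e_i,e)\mid Z\}\le4^{-i}\ \text{ for some unknown } e_i\in\mathcal F_i .
$$

The sets $\mathcal F_i$ are nets of the score model. Parametric and sparse models have $\rho=0$, and smoothness classes have $\rho>0$; see §4.

The law of the data, $p$, $k$ and the nets may change with $N$, while $l,r,s,q,\rho$ and $C_0$ are fixed. Our results hold along every such sequence, and hence uniformly. The letter $C$ denotes constants that do not depend on $N$.

Given a bandwidth $h\le1/2$, we call $\{\|Z-z_0\|_\infty\le h\}$ the *window*. Let $Q$ be the law of a unit given that it lies in the window, and let $\|\cdot\|$ be the $L_2(Q)$ norm. The expectation $Q[\cdot]$ treats estimated functions as fixed. Finally, $H(u,v)=\|\mathsf h(u,v)\|$.

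### 2.2 Two-step estimation and its bias

Let $\hat e$ be a score estimate bounded away from zero and one, and let $\hat a=D/\hat e-(1-D)/(1-\hat e)$. For a bounded function $f=f(D,X)$, define

$$
\psi_f=f(1,X)-f(0,X)+\hat a\,(Y-f),\qquad Tf=(1-\hat e)f(1,X)+\hat e f(0,X).
$$

The first PSR regression estimates $\mathbb E(Y\mid D,Z,e)$. Its treatment contrast is $\beta(Z,e)=\mathbb E\{Y(1)-Y(0)\mid Z,e\}$, and its residual is $\xi=Y-\mathbb E(Y\mid D,Z,e)$. At these population values $\psi_f$ becomes $\beta+a\xi$, whose two terms produce the two parts of the variance in WHTL. We therefore smooth $\psi_f$ in the second step. The following identities are standard.

**Proposition 1.** *For fixed $\hat e$ and $f$,*

$$
\psi_f=\hat a\,(Y-Tf),\qquad \mathbb E(\psi_f\mid Z)-\tau(Z)=\mathbb E\{(\hat a-a)(Y-f)\mid Z\}.\tag{2.1}
$$

The usual way to make the bias in (2.1) small is to make $f$ close to $\mathbb E(Y\mid D,X)$. This cannot be done uniformly when the outcome regression is unrestricted. It is enough, however, that $Y-f$ be nearly orthogonal to the single function $\hat a-a$. That function is unknown, but the score model lists its possible values. We fit $f$ so that the residual is nearly orthogonal to all of them.

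### 2.3 Comparison with existing methods

For $\tau(z)$, Abrevaya, Hsu and Lieli (2015) use weighting with a parametric or kernel estimate of the score, and Lee, Okui and Whang (2017) use parametric augmented weighting. Zimmert and Lechner (2019), Fan et al. (2022) and Kennedy (2023) allow general learners, provided the product of the two nuisance errors is negligible. Wu, Tan, Hu and Zhou (2021) and Baybutt and Navjeevan (2023) tolerate a wrong outcome model within sparse working models. Kennedy et al. (2024) study minimax rates for the effect given all of $X$, under Hölder conditions and strict overlap.

The closest results concern population-level parameters. Wang and Shah (2024) allow arbitrary outcome regressions with a sparse logistic score under strict overlap. Gu et al. (2026) show that only the square of the stochastic error of a general outcome class need appear. Gu (2026) obtains such a bound for either nuisance function in the partially linear model, with bounded data and uniformly bounded classes, and extends the treatment-side construction to the average effect. Hu and Simchi-Levi (2026) give matching lower bounds for the partially linear model. The case $q=\infty$ of our rate should be regarded as a local counterpart of these results.

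Weak overlap requires more. If a score with Hellinger error $\varepsilon$ is clipped at $\kappa$, its weights can have error $\varepsilon/\kappa$. A bias bound of order $(\varepsilon/\kappa)^2$ would give $q/(q+2)$ in place of $q/(q+1)$ in (1.1). We obtain $\varepsilon^2/\kappa$ and show that the resulting rate is optimal. Earlier work on average effects under weak overlap includes Khan and Tamer (2010), Ma and Wang (2020) and Dorn (2025). The last obtains normal limits even when $\mathbb Ew=\infty$, but requires a convergence rate for the outcome regression.

Our construction borrows several tools:

- Near orthogonality of residuals to a class of tests is called multiaccuracy (Hébert-Johnson et al., 2018). Kim et al. (2022) connect it to classes of propensity scores.
- We enforce it by defensive forecasting (Vovk, Takemura and Shafer, 2005), in the manner of Gupta et al. (2021) and Okoroafor, Kleinberg and Kim (2025). The weight update is that of Cesa-Bianchi, Mansour and Stoltz (2007).
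- A simultaneous guarantee against a baseline predictor appears in Kaur, Gibbs and Jordan (2026). Fitting a regression to minimize the variance of the final estimator is due to Rubin and van der Laan (2008).

## 3. Corrected PSR

### 3.1 Description of the approach

Split the sample into parts of sizes $n$, $n$ and $N-2n$, where $n\le N/3$. Choose a truncation level $B\ge1$.

**Step 0:** On the first part, estimate the propensity score.

**Step 1:** On the first part, compute an initial regression $\hat\mu(d,x)$ with values in $[-B,B]$. The natural choice is the truncated PSR fit of $Y$ on $(D,Z,\hat e)$. Any other choice is allowed, including zero.

**Step 2:** On the second part, correct $\hat\mu$ sequentially to obtain $\bar f$.

**Step 3:** On the third part, run a local polynomial regression of $\hat\psi=\psi_{\bar f}$ on $Z$.

### 3.2 Nonparametric estimator

Put $m=nh^l$. Throughout, $h\to0$, $m\to\infty$ and $k\le m$. Let $i_0$ be the largest integer with $2^{-i_0}\ge(k/m)^{1/(2+\rho)}$, and set

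$$
\varepsilon=2^{-i_0},\qquad \kappa=\varepsilon^{2/(q+1)}/C_0 .
$$

Then $0\le i_0<I$, $\kappa\le1/4$, and

$$
1\le k\varepsilon^{-\rho}\le m\varepsilon^2,\qquad \varepsilon^2/\kappa\asymp(k/m)^\gamma.\tag{3.1}
$$

For a score $u$, let $\bar u$ be its truncation to $[\kappa,1-\kappa]$, and let $a[u]=D/\bar u-(1-D)/(1-\bar u)$. Write $[y]_c$ for the truncation of $y$ to $[-c,c]$, and $Y^B=[Y]_B$. Let $m_1,m_2,m_3$ be the numbers of window units in the three parts.

Let $K:\mathbb R^l\to[0,1]$ be a fixed even kernel that vanishes outside $[-1,1]^l$ and is bounded away from zero near the origin. Let $U$ be the vector of the $J$ monomials of degree at most $r$, beginning with $1$. As functions of a unit, $K$ and $U$ are evaluated at $(Z-z_0)/h$. Put $\phi=KU$, with coordinates $\phi_c$.

*Score estimate.* Let $\ell_u=u(X)^D\{1-u(X)\}^{1-D}$. Let $\Lambda(u,v)$ be the sum of $(\ell_v-\ell_u)/(\ell_v+\ell_u)$ over the window units of the first part, with $0/0=0$. Define

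$$
\tilde e\in\mathop{\rm argmin}_{u\in\mathcal F_{i_0}}\ \max_{v\in\mathcal F_{i_0}}\Lambda(u,v).
$$

This is a robust selection rule of the kind studied by Birgé (2006), Baraud (2011) and Suresh (2021). Any estimate from the first part with $H(\tilde e,e)=O_p(\varepsilon)$ may be used instead. Let $\hat e$ be the truncation of $\tilde e$ to $[\kappa,1-\kappa]$, so that $\hat a=a[\tilde e]$.

*Correction.* Let $\mathcal G_0=\{\tilde e\}$. For $1\le j\le I-i_0$, let $\mathcal G_j=\mathcal F_{i_0+j}$ and $\lambda_j=\kappa2^{j(1+\rho/2)}$. The *comparison tests* of level $j$ are the functions

$$
g=\pm\frac1{4B}\big[\lambda_j\phi_c\,(a[u]-a[v])\big]_1,\qquad u\in\mathcal G_{j-1},\ v\in\mathcal G_j,\ 1\le c\le J.\tag{3.2}
$$

They share a total initial weight of $2^{-j-1}$ equally. Two further tests depend on the current fit $f$, and each has initial weight $1/4$:

$$
g_1=\frac{\hat\mu-f}{16B^2},\qquad g_2=\frac{\kappa^2K^2\hat a^2\,(T\hat\mu-Tf)}{32B^2}.\tag{3.3}
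$$

Process the window units of the second part in order, for $t=1,\dots,m_2$. Let $W_g$ denote the current weights. For each $x$, define $(f_t(0,x),f_t(1,x))$ as the minimizer over $(f_0,f_1)\in[-B,B]^2$ of

$$
\sum_{d=0}^1c_d\left\{\frac{W_{g_1}\{f_d-\hat\mu(d,x)\}^2}{32B^2}-f_d\sum_{g\text{ in (3.2)}}W_g\,g(d,x)\right\}+\frac{W_{g_2}\kappa^2K^2(Tf-T\hat\mu)^2}{64B^2},\tag{3.4}
$$

where $c_1=\hat e^2(1-\hat e)$ and $c_0=\hat e(1-\hat e)^2$. This is a strictly convex quadratic in two variables. Its minimizer is unique and continuous in the coefficients, so $f_t$ is measurable. Then, taking $f=f_t$ in (3.3), update every weight:

$$
W_g\leftarrow W_g(1+\eta_{g,t}),\qquad \eta_{g,t}=g(D_t,X_t)\{Y_t^B-f_t(D_t,X_t)\}.
$$

Since $|\eta_{g,t}|\le1/2$, the weights stay positive. The output is $\bar f=m_2^{-1}\sum_tf_t$.

*Final regression.* Let $\mathbb Q$ be the empirical distribution of the window units of the third part, and let $\iota=(1,0,\dots,0)^\top$. With $\hat S=\mathbb Q[KUU^\top]$ and $\hat\omega=\iota^\top\hat S^{-1}\phi$, define

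$$
\hat\tau(z_0)=\mathbb Q[\hat\omega\hat\psi],\qquad \hat{\mathbb V}=m_3^{-1}\,\mathbb Q\big[\hat\omega^2\{\hat\psi-\hat\tau(z_0)\}^2\big].
$$

These quantities are well defined with probability tending to one, and we set them arbitrarily otherwise. The population versions of $\hat S$ and $\hat\omega$ are $S=Q[KUU^\top]$ and $\omega=\iota^\top S^{-1}\phi$.

### 3.3 Theoretical properties

The truncation level must match the tails of the outcome.

*Assumption 4.* Either $|Y|\le B$, or $q\ge1$ and $\|Y-Y^B\|\le B\varepsilon$.

For $q\ge1$, one can take $B\asymp\log N$ if $Y$ is uniformly subexponential given $Z$. One can take $B\asymp\varepsilon^{-2/q'}$ if $\mathbb E(|Y|^{q'}\mid Z)$ is bounded for some $q'>2$.

Below, $A\le A'+O_p(c)$ means that the positive part of $A-A'$ is $O_p(c)$.

**Theorem 1.** *Under Assumptions 1–4, the following hold for any initial regression $\hat\mu$.*

*(i) $Q[\phi(\hat\psi-\tau)]=O_p\{B(k/m)^\gamma\}$.*

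*(ii) $\|\bar f-\mu^B\|^2\le\|\hat\mu-\mu^B\|^2+O_p(B^2/m)$, where $\mu^B=\mathbb E(Y^B\mid D,X)$.*

*(iii) If $q\ge1$, then $\|K\hat\psi\|\le\|K\psi_{\hat\mu}\|+O_p(B\varepsilon/\kappa)$.*

Part (i) bounds the whole bias caused by estimating and clipping the score. Parts (ii) and (iii) say that the correction preserves the accuracy of the initial regression and the variance reduction it provides. We can now state the main result.

**Theorem 2.** *Suppose that Assumptions 1–4 hold, that $\mathrm{Var}(Y\mid D,X)\ge\sigma_0^2$ for a constant $\sigma_0>0$, and that*

$$
Nh^{2s+l}\to0,\qquad B\,(Nh^l)^{1/2}\,(k/m)^\gamma\to0.\tag{3.5}
$$

*Let $\mathbb V=m_3^{-1}Q[\omega^2(\hat\psi-\tau)^2]$. Then, for any initial regression, $\mathbb V=O_p\{B^2/(Nh^l)\}$ and*

$$
\mathbb V^{-1/2}\{\hat\tau(z_0)-\tau(z_0)\}\xrightarrow{d}N(0,1),\qquad \hat{\mathbb V}/\mathbb V\xrightarrow{p}1 .
$$

Wald intervals based on $\hat{\mathbb V}$ therefore have asymptotically correct coverage. No smoothness of $\beta$ or of $\mathbb E\{Y(0)\mid Z,e\}$ is used, and the score need not have a density. Condition (3.5) forces $\gamma>1/2$, and hence $q>1$.

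For bounded outcomes, if (3.5) holds with $n=\lfloor N/3\rfloor$, it also holds with $n/N\to0$ slowly enough. Sample splitting then has no first-order cost. To describe the variance, let

$$
\nu=\frac{\int K^2}{(\int K)^2},\qquad \Sigma(\psi)=\frac{Q[K^2(\psi-\tau)^2]}{Q[K^2]}.
$$

**Corollary 1.** *In addition to the conditions of Theorem 2, suppose that $r\le1$, that $n/N\to0$, and that $p_Z(z)-p_Z(z_0)\to0$ uniformly on the window. Let $\mu^\circ$ be a nonrandom function, and put $\psi^\circ=\mu^\circ(1,X)-\mu^\circ(0,X)+a(Y-\mu^\circ)$. If $\|\psi^\circ\|=O(1)$, $\|a(\hat\mu-\mu^\circ)\|=o_p(1)$ and $\|a(Y-Y^B)\|\to0$, then*

$$
Nh^l\,p_Z(z_0)\,\mathbb V\le\nu\,\Sigma(\psi^\circ)+o_p(1).
$$

To compare with WHTL, take a fixed law, $l=r=1$, $s=2$ and $\mu^\circ=\mathbb E(Y\mid D,Z,e)$. Suppose that

$$
V_1(z)=\mathrm{Var}\{\beta(Z,e)\mid Z=z\},\qquad V_2(z)=\mathbb E(a^2\xi^2\mid Z=z)
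$$

are continuous at $z_0$. Since $\mathbb E(\xi\mid D,Z,e)=0$, we have $\Sigma(\psi^\circ)\to V_1(z_0)+V_2(z_0)$.

Let WHTL's kernel be a bounded, compactly supported, even density $K_0$ that is bounded away from zero near the origin. Let their two bandwidths for $Z$, namely $h_1$ and $h_3$, have a fixed ratio. Their variance is

$$
\frac{V_1(z_0)\int K_0^2+V_2(z_0)\int\bar K^2}{Nh_3\,p_Z(z_0)},\qquad \bar K(x)=\int K_0(t)K_0(x+h_1t/h_3)\,dt .
$$

Now run our procedure with kernel $\bar K$ and bandwidth $h_3$, rescaled to the conventions of §3.2. Corollary 1 bounds our numerator by $\{V_1(z_0)+V_2(z_0)\}\int\bar K^2+o_p(1)$. This is asymptotically no larger than theirs, because $\int\bar K^2\le\int K_0^2$ by Jensen's inequality. With $\mu^\circ=\mathbb E(Y\mid D,X)$, the bound is instead the variance of oracle augmented weighting. Neither case needs a convergence rate for $\hat\mu$.

The last result shows that the exponent $\gamma$ cannot be improved. It includes $q\le1$, which Theorem 2 does not cover.

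**Theorem 3.** *Let $1\le k=o(N)$ and*

$$
\mathcal R_N=\max\big\{N^{-s/(2s+l)},\ (k/N)^{\gamma s/(s+\gamma l)}\big\}.
$$

*For nets $\mathcal F=(\mathcal F_i)$ of the sizes allowed in Assumption 3, let $\mathcal P(\mathcal F)$ be the set of laws that satisfy Assumptions 1–3 and $|Y|\le1$.*

*(i) With $B=1$, $n=\lfloor N/3\rfloor$ and $h=\mathcal R_N^{1/s}$, we have $\hat\tau(z_0)-\tau(z_0)=O_p(\mathcal R_N)$, uniformly over all such $\mathcal F$ and all laws in $\mathcal P(\mathcal F)$.*

*(ii) There is a constant $c>0$ such that, for all large $N$, some such $\mathcal F$ satisfies*

$$
\inf_{\check\tau}\ \sup_{P\in\mathcal P(\mathcal F)}P\{|\check\tau-\tau(z_0)|\ge c\,\mathcal R_N\}\ge1/4,
$$

*where the infimum is over all estimators. This remains true if $X$ is known to be uniform on a cube in $\mathbb R^{l+1}$ and $\mathrm{Var}(Y\mid D,X)\ge3/4$. Part (ii) also holds for $\rho\ge2$.*

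For bounded outcomes, the critical model size is therefore

$$
k^*=N^{s(2-1/\gamma)/(2s+l)}.
$$

If $k=o(k^*)$, then (3.5) holds with $n=\lfloor N/3\rfloor$ and $h=c_NN^{-1/(2s+l)}$, whenever $c_N\to0$ slowly enough. If $k/k^*\to\infty$, there are models on which no estimator attains the rate $N^{-s/(2s+l)}$.

## 4. Application to propensity score models

*Index models.* Let $e=G(X^\top\alpha)$ for a known Lipschitz link $G:\mathbb R\to[0,1]$. A probability link with bounded second derivative, as in WHTL, is Lipschitz. Suppose that $\alpha$ has at most $p_0$ nonzero entries, that $|\alpha_j|\le N$, and that $\mathbb E(|X_j|\mid Z)\le N$.

We have $\mathsf h^2(u,v)\le2|u-v|$. Rounding the nonzero entries to a grid of mesh $c/(p_0N^3)$, for a small constant $c$, therefore verifies Assumption 3 with $\rho=0$ and $k\asymp p_0\log(pN)$. No eigenvalue condition on $X$ is needed.

For $l=1$, $s=2$, $q>1$ and bounded outcomes, (3.5) can then be met whenever

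$$
p_0\log(pN)=o\big(N^{2(1-1/q)/5}\big).
$$

The exponent is $2/5$ under strict overlap and $4/15$ for $q=3$.

For fixed $p$, unbounded outcomes need only a finite moment. Suppose that $\mathbb E(|Y|^{q'}\mid Z)$ is bounded, where

$$
\frac1{q'}+\frac1{q+1}<\frac12 .
$$

Take $n\asymp N/\log N$ and $B\asymp\varepsilon^{-2/q'}$. Then (3.5) holds for every undersmoothing bandwidth such that $Nh^l$ is at least a positive power of $N$. Moreover, $a$ is bounded in $L_{q+1}(Q)$, so Hölder's inequality gives $\|a(Y-Y^B)\|\to0$. The logistic designs with Gaussian confounders simulated by WHTL violate strict overlap, but they satisfy these moment conditions.

*Neural networks.* Consider networks of fixed depth with $p_0$ weights, a Lipschitz activation and link, and inputs and weights bounded by a power of $N$. The same rounding argument gives $\rho=0$ and $k\asymp p_0\log(p_0N)$.

*Nonparametric scores.* We have $\mathsf h(u,v)\le|\arcsin\sqrt u-\arcsin\sqrt v|$. A Hölder ball of order $s_e$ on $[0,1]^p$, with $p$ fixed, has supremum-norm entropy $O(\epsilon^{-p/s_e})$ (Kolmogorov and Tikhomirov, 1959). If $\arcsin\sqrt e$ lies in such a known ball and the outcome is bounded, (3.5) can be met when

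$$
q>1,\qquad s_e>\frac p2\cdot\frac{q+1}{q-1}.
$$

Similarly, take an index model of fixed dimension with known bounds on $X$ and $\alpha$, and an unknown link $G$ for which $\arcsin\sqrt G$ has a known Lipschitz constant. This model has $\rho=1$ and $k=O(1)$, so $q>3$ suffices for bounded outcomes.

## 5. Discussion

With one additional step, the conclusion of WHTL's main theorem extends from a parametric index model to general score models. In the worst case, the cost of model complexity and extreme scores is described by the single exponent $\gamma$.

The theorems concern the corrected estimator, which uses clipped inverse weights. We make no new claim about the original PSR estimator. Our moment conditions replace WHTL's regularity conditions, and we do not claim that they are implied by them. The lower bound concerns the hardest model of a given size, so a particular model may permit faster rates.

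Several questions remain. Inference is pointwise, and the tuning uses valid values of $k,\rho,q,C_0$ and $s$. The algorithm enumerates the nets, so its cost can be exponential in the entropy, and we report no numerical experiments. Adaptive tuning, simultaneous bands and efficient algorithms for structured models are natural next steps.

## Supplementary Material

Given $m_1,m_2,m_3$, the window units are independent draws from $Q$. By Assumption 1 and binomial concentration, the ratios $m_1/m$, $m_2/m$ and $m_3/(Nh^l)$ lie between two positive constants with probability tending to one.

### S1. Preliminary results

**Proof of Proposition 1.** Checking $D=0$ and $D=1$ separately gives

$$
\hat a\,(f-Tf)=f(1,X)-f(0,X),\tag{S.1}
$$

which proves the first identity. By unconfoundedness,

$$
\mathbb E\{a(Y-f)\mid X\}=\mathbb E\{Y(1)-Y(0)\mid X\}-f(1,X)+f(0,X),
$$

which proves the second. ∎

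**Lemma 1.** $H(\tilde e,e)=O_p(\varepsilon)$.

*Proof.* Let $u=e_{i_0}$, so that $H(u,e)\le\varepsilon$. Fix $v\in\mathcal F_{i_0}$ and put $t=(\ell_v-\ell_u)/(\ell_v+\ell_u)\in[-1,1]$. Integrate with respect to the product of the $Q$-law of $X$ and counting measure for $D$, and set

$$
\Delta=\int\frac{(\ell_v-\ell_u)^2}{\ell_v+\ell_u}\ \ge H^2(u,v).
$$

Then $\int t\ell_u=-\Delta/2$ and $\int t^2\ell_u\le\Delta$. Write $\sqrt{\ell_e}=\sqrt{\ell_u}+\zeta$, where $\int\zeta^2\le\varepsilon^2$. By the Cauchy–Schwarz inequality,

$$
Q[t]\le-\Delta/2+2\varepsilon\sqrt\Delta+\varepsilon^2\le-\Delta/4+5\varepsilon^2,\qquad Q[t^2]\le2\Delta+2\varepsilon^2 .
$$

Since $\exp(y)\le1+y+y^2$ for $|y|\le1$, it follows that

$$
Q[\exp(t/16)]\le\exp\{\varepsilon^2-H^2(u,v)/128\}.
$$

Let $\Xi=\max_v\{\Lambda(u,v)/16+m_1H^2(u,v)/128\}$. Jensen's inequality and (3.1) give

$$
\mathbb E(\Xi\mid m_1)\le\log|\mathcal F_{i_0}|+m_1\varepsilon^2\le(m+m_1)\varepsilon^2 .
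$$

By antisymmetry of $\Lambda$ and the definition of $\tilde e$,

$$
-\Lambda(u,\tilde e)\le\max_v\Lambda(\tilde e,v)\le\max_v\Lambda(u,v)\le16\,\Xi .
$$

Hence $m_1H^2(u,\tilde e)/128\le\Xi-\Lambda(u,\tilde e)/16\le2\,\Xi$. Markov's inequality and the triangle inequality complete the proof. ∎

**Lemma 2.** *For every score $u$, $\|a[u]-a[e]\|\le3H(u,e)/\kappa$. Moreover,*

$$
Q|a[e]-a|\le2\varepsilon^2/\kappa,\qquad \|\hat a\|=O_p(1+\varepsilon/\kappa).
$$

*If $q\ge1$, then $\delta:=\|\hat a-a\|=O_p(\varepsilon/\kappa)$.*

*Proof.* We have $e\le2\bar e$ and $1-e\le2(1-\bar e)$. Truncation is a contraction on the square-root scale, so

$$
e\Big(\frac1{\bar u}-\frac1{\bar e}\Big)^2\le2\big(\sqrt{\bar e}-\sqrt{\bar u}\big)^2\Big(\frac1{\bar u}+\frac1{\sqrt{\bar e\bar u}}\Big)^2\le\frac8{\kappa^2}(\sqrt e-\sqrt u)^2 .
$$

Adding the same bound for the control arm proves the first claim.

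The ratios $e/\bar e$ and $(1-e)/(1-\bar e)$ lie in $[0,2]$, and they equal one unless $w>1/\kappa$. Therefore

$$
\begin{aligned}
\mathbb E\{|a[e]-a|\mid X\}&\le2\cdot1\{w>1/\kappa\},\\
\mathbb E\{(a[e]-a)^2\mid X\}&\le2w\,1\{w>1/\kappa\},\\
\mathbb E\{a[e]^2\mid X\}&\le4\min(w,1/\kappa).
\end{aligned}
$$

For $q=\infty$ the indicator vanishes. For finite $q$, we have $(C_0\kappa)^q\le\varepsilon^2/\kappa$. In both cases Assumption 2 gives $Q(w>1/\kappa)\le\varepsilon^2/\kappa$.

If $q\ge1$, it also gives $Q[w\,1\{w>1/\kappa\}]\le\varepsilon^2/\kappa^2$ and $Q[w]\le C_0$. If $q<1$, then $Q[\min(w,1/\kappa)]\le\kappa^{q-1}Q[w^q]\le\varepsilon^2/\kappa^2$. The remaining claims follow from these bounds, the first claim and Lemma 1. ∎

In the next lemma and in §S2, expectations are conditional on the first part and on $m_2$. The operator $\mathbb E_{t-1}$ also conditions on the first $t-1$ units used in the correction. These determine $f_t$.

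**Lemma 3.** *If a test $g$ has initial weight $\pi_g$, then $A_g=\sum_t\mathbb E_{t-1}(\eta_{g,t}-2\eta_{g,t}^2)$ satisfies $\mathbb E(A_g)_+\le\log(2/\pi_g)$.*

*Proof.* Let $G_t=\sum_gW_g\,g$ at round $t$, where the sum includes $g_1$ and $g_2$. Since $\partial(Tf)/\partial f_d=c_d\,\hat a(d,x)^2$, the derivative of (3.4) in $f_d$ at its minimizer is $-c_dG_t(d,x)$. The optimality condition on the square gives

$$
G_t(d,x)\{y-f_t(d,x)\}\le0\qquad\text{for all } d,\ x \text{ and } |y|\le B .
$$

Hence the total weight never increases. It starts at no more than one, so $\prod_t(1+\eta_{g,t})^{-1}\ge\pi_g$.

For $y\ge-1/2$ we have $(1+y)^{-1}\le1-y+2y^2$. Thus

$$
\mathbb E_{t-1}(1+\eta_{g,t})^{-1}\le\exp\{-\mathbb E_{t-1}(\eta_{g,t}-2\eta_{g,t}^2)\}.
$$

Iterating gives $\mathbb E\{\exp(A_g)\prod_t(1+\eta_{g,t})^{-1}\}\le1$, and so $\mathbb E\exp(A_g)\le1/\pi_g$. By Jensen's inequality, $\mathbb E(A_g)_+\le\log(1+1/\pi_g)\le\log(2/\pi_g)$. ∎

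### S2. Proof of Theorem 1

*Part (i).* Fix a coordinate $c$. Put $u_0=\tilde e$, and for $j\ge1$ put $u_j=e_{i_0+j}$ and $v_j=\phi_c(a[u_{j-1}]-a[u_j])$. Let $L=\max\{1,H(\tilde e,e)/\varepsilon\}$, which is $O_p(1)$. By Lemma 2,

$$
\|v_j\|\le9L\,2^{-j}\varepsilon/\kappa .
$$

Consider the comparison test $g=[\lambda_jv_j]_1/(4B)$. We have $|y-[y]_1|\le y^2/4$ for all $y$, and $|Y^B-f_t|\le2B$. At the $t$th unit, therefore,

$$
\eta_{g,t}-2\eta_{g,t}^2\ge\frac{\lambda_jv_j(Y^B-f_t)}{4B}-\lambda_j^2v_j^2 .
$$

Taking conditional expectations and summing over $t$,

$$
\frac{A_g}{m_2}\ge\frac{\lambda_j}{4B}\,Q[v_j(Y^B-\bar f)]-\lambda_j^2\|v_j\|^2 .
$$

The same holds with $-v_j$ in place of $v_j$. Lemma 3 now yields

$$
\mathbb E\big|Q[v_j(Y^B-\bar f)]\big|\le8B\left\{\frac{\log(2/\pi_g)}{m_2\lambda_j}+\lambda_j\|v_j\|^2\right\}.
$$

By (3.1),

$$
\log(2/\pi_g)=\log\big(2^{j+3}J|\mathcal G_{j-1}||\mathcal G_j|\big)\le Cj\,2^{j\rho}m\varepsilon^2 .
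$$

Summing over $j$ and telescoping, we obtain

$$
\mathbb E\big|Q[\phi_c(\hat a-a[e_I])(Y^B-\bar f)]\big|\le CB\,\frac{\varepsilon^2}{\kappa}\Big(\frac m{m_2}+L^2\Big)\sum_{j\ge1}j\,2^{-j(1-\rho/2)}.\tag{S.2}
$$

The series converges because $\rho<2$.

Next, $2^{-I}\le1/N\le1/m\le\varepsilon^2$. Lemma 2 gives

$$
\big|Q[\phi_c(a[e_I]-a)(Y^B-\bar f)]\big|\le2B\big(\|a[e_I]-a[e]\|+Q|a[e]-a|\big)\le10B\varepsilon^2/\kappa.\tag{S.3}
$$

Finally, $Q[\phi_c(\hat a-a)(Y-Y^B)]$ is zero if $|Y|\le B$. Otherwise $q\ge1$, and its absolute value is at most $\delta B\varepsilon=O_p(B\varepsilon^2/\kappa)$.

By (2.1), this term and the two terms bounded in (S.2) and (S.3) sum to $Q[\phi_c(\hat\psi-\tau)]$. Part (i) follows from (3.1).

*Part (ii).* We have $2\eta_{g_1,t}^2\le(\hat\mu-f_t)^2/(32B^2)$. Hence

$$
\mathbb E_{t-1}(\eta_{g_1,t}-2\eta_{g_1,t}^2)\ge\frac{Q[2(\hat\mu-f_t)(\mu^B-f_t)-(\hat\mu-f_t)^2]}{32B^2}=\frac{\|f_t-\mu^B\|^2-\|\hat\mu-\mu^B\|^2}{32B^2}.
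$$

By convexity, $\|\bar f-\mu^B\|^2\le\|\hat\mu-\mu^B\|^2+32B^2A_{g_1}/m_2$. Now apply Lemma 3.

*Part (iii).* Put $\theta=\kappa^2/(32B^2)$, $\Gamma=T\hat\mu-Tf_t$ and $\mathcal L(f)=Q[K^2\hat a^2(Y^B-Tf)^2]$. Since $|\hat a|\le1/\kappa$, we have $2\eta_{g_2,t}^2\le\theta K^2\hat a^2\Gamma^2/4$.

By (S.1) and $\mathbb E(a\mid X)=0$,

$$
Q[K^2\hat a^2\Gamma(f_t-Tf_t)]=Q\big[K^2\Gamma\{f_t(1,X)-f_t(0,X)\}(\hat a-a)\big]\le\tfrac14Q[K^2\hat a^2\Gamma^2]+4B^2\delta^2 .
$$

The inequality uses $xy\le x^2/4+y^2$ and $|\hat a|\ge1$. Writing $Y^B-f_t=(Y^B-Tf_t)-(f_t-Tf_t)$, we get

$$
\begin{aligned}
\theta^{-1}\mathbb E_{t-1}(\eta_{g_2,t}-2\eta_{g_2,t}^2)&\ge Q\big[K^2\hat a^2\{\Gamma(Y^B-Tf_t)-\Gamma^2/2\}\big]-4B^2\delta^2\\
&=\tfrac12\{\mathcal L(f_t)-\mathcal L(\hat\mu)\}-4B^2\delta^2 .
\end{aligned}
$$

Convexity of $\mathcal L$, Lemmas 2 and 3, and $1/m\le\varepsilon^2$ give

$$
\mathcal L(\bar f)\le\mathcal L(\hat\mu)+8B^2\delta^2+\frac{2A_{g_2}}{\theta m_2}\le\mathcal L(\hat\mu)+O_p(B^2\varepsilon^2/\kappa^2).
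$$

By (2.1) and Assumption 4, $\big|\|K\psi_f\|-\mathcal L(f)^{1/2}\big|\le\|\hat a(Y-Y^B)\|\le B\varepsilon/\kappa$ for every bounded $f$. Part (iii) follows. ∎

### S3. Proofs of Theorem 2 and Corollary 1

We first derive an expansion that uses only Assumptions 1–4. Under $Q$, the density of $(Z-z_0)/h$ is bounded above and below on $[-1,1]^l$. So the eigenvalues of $S$ are bounded above and below, $\omega$ is bounded, and $Q[\omega]=1$. Also, $\hat S^{-1}-S^{-1}=O_p(m_3^{-1/2})$.

Local polynomial regression reproduces polynomials of degree $r$, so $\mathbb Q[\hat\omega\tau^*]=\tau(z_0)$. With Assumption 1 and Theorem 1(i), this gives

$$
\hat\tau(z_0)-\tau(z_0)=\iota^\top\hat S^{-1}(\mathbb Q-Q)[\phi(\hat\psi-\tau)]+O_p\{h^s+B(k/m)^\gamma\}.\tag{S.4}
$$

By (2.1), Assumption 4 and Lemma 2,

$$
\|\hat\psi-\tau\|\le2B\|\hat a\|+B\varepsilon/\kappa+C=O_p\{B(1+\varepsilon/\kappa)\}.\tag{S.5}
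$$

**Proof of Theorem 2.** Since $1/\varepsilon\le\sqrt m$, (3.1) and (3.5) imply

$$
B\varepsilon/\kappa\le\sqrt m\,B\varepsilon^2/\kappa\to0,\qquad B/\kappa=o(\sqrt m).\tag{S.6}
$$

Let $\sigma=\|\omega(\hat\psi-\tau)\|$, so that $\mathbb V=\sigma^2/m_3$. By (S.5) and (S.6), $\sigma=O_p(B)$, which gives the stated order of $\mathbb V$. Also, $\mathrm{Var}(\hat\psi\mid D,X)=\hat a^2\,\mathrm{Var}(Y\mid D,X)\ge\sigma_0^2$ and $Q[\omega^2]\ge1$. Hence $\sigma\ge\sigma_0$.

Put $\upsilon=\hat a(Y^B-T\bar f)-\tau$. By (S.6),

$$
|\upsilon|\le L_N:=2B/\kappa+C=o\{(Nh^l)^{1/2}\},\qquad \|\hat\psi-\tau-\upsilon\|\le B\varepsilon/\kappa\to0.\tag{S.7}
$$

In (S.4), replacing $\hat\psi-\tau$ by $\upsilon$ costs $o_p(m_3^{-1/2})$, by Chebyshev's inequality. Replacing $\hat S$ by $S$ then costs $O_p(L_N/m_3)=o_p(m_3^{-1/2})$. Together with (3.5), this gives

$$
\hat\tau(z_0)-\tau(z_0)=(\mathbb Q-Q)[\omega\upsilon]+o_p(m_3^{-1/2}).\tag{S.8}
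$$

By (S.7) and Theorem 1(i), $\|\omega\upsilon\|=\sigma+o(1)$ and $Q[\omega\upsilon]=o_p(1)$. Hence $\mathrm{Var}_Q(\omega\upsilon)=\sigma^2\{1+o_p(1)\}$.

Condition on the first two parts and on $m_3$. The summands in (S.8) are then independent, identically distributed and bounded by $CL_N$. By the Berry–Esseen inequality, their standardized sum is within

$$
CL_N\{m_3\mathrm{Var}_Q(\omega\upsilon)\}^{-1/2}=o_p(1)
$$

of $N(0,1)$ in Kolmogorov distance. Bounded convergence removes the conditioning, and Slutsky's theorem gives the normal limit.

For the variance estimator, let $\|\cdot\|_{\mathbb Q}$ be the empirical $L_2$ norm. The ratio $\|\omega\upsilon\|_{\mathbb Q}^2/\|\omega\upsilon\|^2$ has conditional mean one. Its conditional variance is at most $CL_N^2/(m_3\|\omega\upsilon\|^2)=o_p(1)$. Thus $\|\omega\upsilon\|_{\mathbb Q}/\sigma\to1$ in probability.

Next, $\|(\hat\omega-\omega)\upsilon\|_{\mathbb Q}=O_p(L_Nm_3^{-1/2})=o_p(1)$. Finally, (S.7) and (S.8) give $\hat\tau(z_0)-\tau(z_0)=o_p(1)$, and $\tau(z)-\tau(z_0)\to0$ uniformly on the window. By (S.7) and Markov's inequality,

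$$
\|\hat\omega\{\hat\psi-\hat\tau(z_0)-\upsilon\}\|_{\mathbb Q}=o_p(1).
$$

Since $\sigma\ge\sigma_0$, the triangle inequality gives $(m_3\hat{\mathbb V})^{1/2}/\sigma\to1$ in probability. ∎

**Proof of Corollary 1.** Here $S\to2^{-l}\int KUU^\top$. This matrix is block diagonal because $K$ is even and $r\le1$. Thus $\omega=K\{2^l/\int K+o(1)\}$ uniformly. Also, $Q[K^2]\to2^{-l}\int K^2$ and $m_3=N(2h)^lp_Z(z_0)\{1+o_p(1)\}$. Therefore

$$
Nh^lp_Z(z_0)\,\mathbb V=\{1+o_p(1)\}\,\nu\,\Sigma(\hat\psi).
$$

It remains to show that $\Sigma(\hat\psi)\le\Sigma(\psi^\circ)+o_p(1)$. Recall that (3.5) forces $q>1$, so $B\delta=o_p(1)$ by Lemma 2 and (S.6). With $\Delta=\hat\mu-\mu^\circ$,

$$
\psi_{\hat\mu}-\psi^\circ=(\hat a-a)(Y-\hat\mu)+\mathbb E(a\Delta\mid X)-a\Delta .
$$

Its norm is at most $2B\delta+B\varepsilon/\kappa+\|a(Y-Y^B)\|+\|a\Delta\|=o_p(1)$. Theorem 1(iii) then gives $\|K\hat\psi\|^2\le\|K\psi^\circ\|^2+o_p(1)$.

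For any $\psi$,

$$
Q[K^2(\psi-\tau)^2]=\|K\psi\|^2-\|K\tau\|^2-2Q[K^2\tau(\psi-\tau)].
$$

The last term vanishes for $\psi^\circ$, since $\mathbb E(\psi^\circ\mid Z)=\tau(Z)$. For $\hat\psi$, (2.1) bounds its absolute value by $C\delta\|Y-\bar f\|\le CB\delta=o_p(1)$. This proves the claim. ∎

### S4. Proof of Theorem 3

*Part (i).* The chosen bandwidth satisfies $h\to0$, $(Nh^l)^{-1/2}\le h^s$ and $\{k/(Nh^l)\}^\gamma\le h^s$. In particular, $m\to\infty$, and $k\le m$ for large $N$. Since $(Nh^l)^{-1/2}\le\varepsilon$, (S.4) and (S.5) give

$$
\hat\tau(z_0)-\tau(z_0)=O_p\{h^s+(Nh^l)^{-1/2}+(k/m)^\gamma\}=O_p(\mathcal R_N).
$$

This holds along every sequence of nets and laws, and hence uniformly.

*Part (ii).* We compare one law with a mixture of orthogonal perturbations. Related mixture arguments appear in Cai and Guo (2017) and Hu and Simchi-Levi (2026). Here the perturbations are placed near $z_0$, in a stratum where treatment is rare.

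Let $X=(Z,V)$ be uniform on $\mathcal Z\times[0,1]$. Fix a smooth function $b_0:\mathbb R^l\to[0,1]$ that equals one on $[-1,1]^l$ and vanishes outside $[-2,2]^l$. Set

$$
t=\Big(\frac{k}{3\cdot4^lN}\Big)^{\gamma s/(s+\gamma l)},\qquad b(z)=b_0\Big(\frac{z-z_0}{t^{1/s}}\Big),\qquad \kappa_*=\frac{t^{1/q}}2,\qquad \varepsilon_*^2=t^{1+1/q}.
$$

Let $A=k\varepsilon_*^{-\rho}\ge1$ and $M=\lfloor\exp(A)\rfloor-1$. Then $M\ge\exp(A)/3$. Since $(1+1/q)(1+\rho/2)=1/\gamma$, the choice of $t$ gives

$$
N\,4^lt^{l/s}\varepsilon_*^2=A/3.\tag{S.9}
$$

Let $R_j(V)$ be the $j$th Rademacher function of $V/t$ when $V<t$, and zero otherwise. Then $\mathbb ER_j=0$ and $\mathbb E(R_jR_{j'})=t\,1\{j=j'\}$.

In each law below, $D$, $Y(0)$ and $Y(1)$ are independent given $X$. The outcomes take the values $\pm1$, and $\mathbb E\{Y(0)\mid X\}=0$.

Under $P_0$, the score $e^{(0)}$ equals $\kappa_*$ on $\{V<t\}$ and $1/2$ elsewhere, and $\mathbb E\{Y(1)\mid X\}=0$. Under $P_j$, for $1\le j\le M$,

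$$
e^{(j)}=e^{(0)}(1+bR_j/2),\qquad \mathbb E\{Y(1)\mid X\}=\frac{bR_j/4}{1+bR_j/2}\in[-1/2,1/2].
$$

In particular, all conditional outcome variances are at least $3/4$.

We check the three assumptions. Under $P_0$, $\tau=0$. Under every other $P_j$,

$$
\tau(z)=-\frac{t\,b(z)^2}{8-2b(z)^2}\in[-t/6,0].
$$

This equals $-t/6$ when $\|z-z_0\|_\infty\le t^{1/s}$, so Assumption 1 holds with a constant $\tau^*$.

We have $w\le4t^{-1/q}$ on $\{V<t\}$ and $w=2$ elsewhere. For finite $q$, this gives $\mathbb E(w^q\mid Z)\le4^q+2^q\le C_0^q$. For $q=\infty$, it gives $w\le4$. So Assumption 2 holds.

The inequality $\mathsf h^2(u,v)\le(u-v)^2/\{v(1-v)\}$ gives

$$
\mathbb E\{\mathsf h^2(e^{(j)},e^{(0)})\mid Z\}\le t\kappa_*/2\le\varepsilon_*^2 .
$$

Take $\mathcal F_i=\{e^{(0)}\}$ when $2^{-i}\ge\varepsilon_*$, and $\mathcal F_i=\{e^{(0)},\dots,e^{(M)}\}$ otherwise. In the second case, $\log|\mathcal F_i|\le A\le k2^{i\rho}$. So Assumption 3 holds.

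For one observed unit,

$$
\frac{dP_j}{dP_0}=1+bR_j\Theta,\qquad \Theta=D\Big(\frac12+\frac Y4\Big)-\frac{(1-D)\kappa_*}{2(1-\kappa_*)}.
$$

Under $P_0$ and on $\{V<t\}$, the conditional law of $\Theta$ given $X$ does not depend on $X$. It has mean zero and second moment at most $\kappa_*$. Hence

$$
\mathbb E_0\Big(\frac{dP_j}{dP_0}\frac{dP_{j'}}{dP_0}\Big)=1+c_*1\{j=j'\},\qquad 0\le c_*\le4^lt^{l/s}\varepsilon_*^2 .
$$

Let $\bar P=M^{-1}\sum_{j=1}^MP_j^{N}$. By (S.9) and convexity of the exponential function,

$$
\chi^2(\bar P,P_0^N)=\frac{(1+c_*)^N-1}{M}\le\frac{\exp(A/3)-1}{M}\le\frac{\exp(A)-1}{3M}\le1 .
$$

The total variation distance is thus at most $1/2$. Every estimator therefore satisfies

$$
P_0^N(|\check\tau|\ge t/12)+\bar P(|\check\tau+t/6|\ge t/12)\ge1/2 .
$$

Under at least one of the laws, its error is at least $t/12$ with probability at least $1/4$. This gives the second term of $\mathcal R_N$, and the argument did not use $\rho<2$.

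The first term is the classical regression bound (Stone, 1980). Take $e\equiv1/2$, $\mathcal F_i=\{1/2\}$ and $t=(4^lN)^{-s/(2s+l)}$, and define $b$ from this $t$. Compare $\mathbb E\{Y(1)\mid X\}=0$ with $\mathbb E\{Y(1)\mid X\}=tb/2$. Both laws satisfy the assumptions.

Their $\chi^2$ divergence for one unit is at most $4^lt^{2+l/s}/8=1/(8N)$, so for $N$ units it is less than one. The two targets differ by $t/2$, and the same testing argument applies. Choosing the construction that corresponds to the larger term of $\mathcal R_N$ completes the proof. ∎
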